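\documentclass[onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{rem}{Remark}

\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Ker}{Ker}
\newcommand{\sM}{\mathsf{M}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\FF}{\mathbb{F}}
\newcommand{\rE}{\mathrm{E}}
\newcommand{\rG}{\mathrm{G}}
\newcommand{\mix}{\mathrm{mix}}

\begin{document}
\title{A short proof of Hayashi's large deviation bounds for quantum security
via smoothing without pinching}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Hayashi bounded the information that a hashed key leaks to a finite-dimensional
quantum adversary by smoothing the R\'enyi entropy of order 2.
We give a short, self-contained proof of his single-shot bounds and exponents,
for the $L_1$ distinguishability and the modified mutual information,
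under universal$_2$ and under $\varepsilon$-almost dual universal$_2$ hash functions.
The smoothed state is obtained by truncating the square root of the true state
column by column. Its analysis needs only the Cauchy--Schwarz inequality and
$\min\{1,x\}\le x^s$.
We use no pinching, data processing inequality, interpolation, or Fannes inequality,
and the number $v$ of distinct eigenvalues in the original bounds improves to
$\min\{2,v\}$.
The exponents obtained are Hayashi's, not the larger ones found in later work.
\end{abstract}

\section{Introduction}
\subsection{Overview}
Suppose that an adversary holds a quantum system $E$ correlated with a random
variable $A$. Privacy amplification produces a secret key by applying a randomly
chosen hash function to $A$ \cite{BBCM,HILL}.
Renner \cite{Renner} bounded the distance of this key from an ideal key by a
conditional R\'enyi entropy of order 2.
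To make the bound effective, one first replaces the true state by a nearby
sub-state of larger entropy. This step is called smoothing.

For classical $E$, it suffices to delete the outcomes whose conditional
probability is too large \cite{H-tight}.
For quantum $E$, the true state $\rho$ and the reference state $\sigma$ need not
commute, so there is no obvious set of outcomes to delete.
Hayashi \cite{H14} resolved this by pinching $\rho$ with respect to $\sigma$.
His proof passes to the pinched state by the pinching inequality and returns by
the data processing inequality for the Petz R\'enyi divergence.
The passage costs a factor equal to the number of distinct eigenvalues of
$\sigma$, and a further argument rounds the spectrum when this number is large.

We show that the commuting case need not be visited at all.
Write $\sqrt\rho$ in an eigenbasis of $\sigma$. Each column belongs to a single
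eigenvalue of $\sigma$, and this eigenvalue, being a scalar, commutes with $\rho$.
We truncate each column by the spectral projection of $\rho$ that its own
eigenvalue determines. The Gram matrix of the truncated columns is the smoothed state.

\subsection{Main results}
We prove the main results of \cite{H14} in their original finite-dimensional setting.
These are the single-shot bounds on the two smoothed quantities $\Delta_{d,2}$ and
$\Delta_{I,2}$ \cite[Theorems 24 and 25]{H14}, and the resulting exponents for
i.i.d.\ sources under universal$_2$ and almost dual universal$_2$ hashing
\cite[Theorems 26 and 27]{H14}.
They appear here as Theorem \ref{T1}, Corollary \ref{C1}, and Theorems \ref{T2} and \ref{T3}.
Two side cases of the printed statements need small corrections, which are given
in Remarks \ref{R1} and \ref{R3}.

The proof has two ingredients beyond the usual collision estimate.
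The first is the truncation just described (Lemma \ref{L-trunc}).
The second is needed only for the modified mutual information.
It bounds a relative entropy by a quadratic term plus a trace norm (Lemma \ref{L-rel}).
This removes the Fannes inequality from the argument. It also removes a
condition on the marginals of the smoothed state, which the pinching construction
does not always satisfy (Remark \ref{R2}).
Table \ref{tab} compares the two proofs.

\begin{table}[htb]
\caption{Tools used in each step.}\label{tab}
\centering
\begin{tabular}{|l|l|l|}\hline
step & proof in \cite{H14} & this paper\\ \hline
smoothing & pinching inequality, data processing, gentle measurement & Cauchy--Schwarz\\ \hline
many distinct eigenvalues & rounding of the spectrum & not needed\\ \hline
modified mutual information & monotonicity in the R\'enyi order, Fannes, marginal conditions & Taylor's formula\\ \hline
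dual universal$_2$ hashing & reduction to $\delta$-biased families & Parseval's identity\\ \hline
\end{tabular}
\end{table}

\subsection{Relation with other approaches}
For the $L_1$ criterion, Dupuis \cite{Dupuis} avoided smoothing by complex
interpolation and obtained a larger exponent.
Regula and Tomamichel \cite{RT} strengthened his bound through measured entropies,
convex duality, and smoothing over Hermitian matrices.
Regula and Cheng \cite{RC} shortened that derivation by a hypothesis testing
formulation, and Tan et al.\ \cite{TRT} extended the approach of \cite{RT} to all
universal$_2$ ensembles.
Dupuis's exponent is exact for sufficiently random ensembles \cite{RC,CGLQ}.
These methods give better bounds on the $L_1$ criterion than ours.
They bypass $\Delta_{d,2}$, however, which is a minimum over \emph{positive}
matrices, and they reach the Petz entropy of \cite{H14} only through a further
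comparison between quantum R\'enyi divergences.
Here the Petz entropy comes directly from a scalar inequality, and no optimization
problem is solved or dualized.
Dimension-free bounds on smoothed divergences are also studied by Gour \cite{Gour}.

For the modified mutual information, larger exponents are known under
universal$_2$ hashing \cite{H-precise,LYH,CGHHL}.
Those proofs combine operator concavity with the bound $1/\sM$ on each collision
probability, where $\sM$ is the number of key values.
An almost dual universal$_2$ ensemble need not obey this bound.
The present proof treats both criteria and both classes of ensembles with one smoothed state.

Several ideas below are borrowed.
Comparing the eigenvalues of two states pair by pair is due to Nussbaum and
Szko{\l}a \cite{NS}. The closest precedent we know for Lemma \ref{L-trunc} is
Li's construction of a hypothesis test \cite{Li}, which applies to each eigenvector
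of one state its own spectral projection of the other state.
Our addition is to use a Gram matrix of this kind as a smoothed state and to bound
its entropy of order 2 by symmetry.
Lemma \ref{L-rel} extends an argument of Gao and Rouz\'e \cite{GR}, which gives its
case $Z=0$. Its case $Y=0$ is a reverse Pinsker inequality, for which see \cite{HT}.
Lemma \ref{L-hash} and inequality (\ref{sec-d}) are known
\cite{Renner,DS,FS,H14}, and we prove them for completeness.
The truncation thresholds are those of \cite{H14}.

\subsection{Organization}
Section \ref{S2} fixes the notation, and Section \ref{S3} gives the collision estimate.
Section \ref{S4} bounds both criteria in terms of an arbitrary smoothed state.
Section \ref{S5} constructs that state and proves the single-shot bounds.
Section \ref{S6} derives the exponents.

\section{Preparation}\label{S2}
\subsection{Information quantities}
All sets are finite, all spaces are finite-dimensional, and logarithms are natural.
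A \emph{sub-state} is a positive semidefinite matrix of trace at most one, and a
\emph{state} has trace one.
A Hermitian matrix is \emph{c-q} if it has the form
$X=\sum_{a\in\cA}|a\rangle\langle a|\otimes X_a$.
We write $\|\cdot\|_1$ for the trace norm and $\|\cdot\|_2$ for the Hilbert--Schmidt norm.
For Hermitian $X$ and $\sigma=\sum_j\mu_j|j\rangle\langle j|>0$, put
\begin{align}
\|X\|_\sigma^2:=\|\sigma^{-1/4}X\sigma^{-1/4}\|_2^2
=\sum_{j,k}\frac{|\langle j|X|k\rangle|^2}{\sqrt{\mu_j\mu_k}}. \label{norm}
\end{align}

Let $\rho=\rho_{A,E}$ be a c-q sub-state and $\sigma_E$ a state.
We write $\sigma_E$ also for $I\otimes\sigma_E$.
Reference states are taken to be invertible. If $\sigma_E$ is singular and its
support contains that of $\rho_E$, we restrict the system $E$ to the support of
$\sigma_E$. For other singular $\sigma_E$ the entropies below are $-\infty$ and
there is nothing to prove.
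For $s\in(0,1]$, the conditional R\'enyi entropies of \cite{H14} are given by
\begin{align*}
e^{-\overline H_2(A|E|\rho\|\sigma_E)}&=\|\rho\|_{\sigma_E}^2, &
e^{-sH_{1+s}(A|E|\rho\|\sigma_E)}&=\Tr\rho^{1+s}\sigma_E^{-s}.
\end{align*}
When $\rho$ is a state, put $S:=\Tr_A\rho^{1+s}$ and
\begin{align*}
H_{1+s}(A|E|\rho)&:=H_{1+s}(A|E|\rho\|\rho_E), &
H^{\rG}_{1+s}(A|E|\rho)&:=-\frac{1+s}{s}\log\Tr S^{\frac1{1+s}}.
\end{align*}
Both are additive under tensor products. Substitution shows that
\begin{align}
H^{\rG}_{1+s}(A|E|\rho)=H_{1+s}(A|E|\rho\|\sigma_{E,s})
\quad\text{for}\quad
\sigma_{E,s}:=S^{\frac1{1+s}}/\Tr S^{\frac1{1+s}}. \label{opt}
\end{align}

For $\sigma>0$, let $v(\sigma)$ be the number of distinct eigenvalues, and let
$\lambda(\sigma)$ be the logarithm of the ratio of the largest eigenvalue to the
smallest. We set
\begin{align*}
\kappa(\sigma):=\min\{2,v(\sigma)\}.
\end{align*}

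\subsection{Security criteria}
Let $f:\cA\to\cB$ with $|\cB|=\sM\ge2$, and let $\rho_{\mix}:=I/\sM$ be the uniform
state on $\cB$. Hashing turns $\rho$ into
$\rho_{f(A),E}:=\sum_a|f(a)\rangle\langle f(a)|\otimes\rho_a$.
The $L_1$ distinguishability and, for a state $\rho$, the modified mutual information are
\begin{align*}
d_1'(f(A)|E|\rho)&:=\|\rho_{f(A),E}-\rho_{\mix}\otimes\rho_E\|_1, &
I'(f(A)|E|\rho)&:=D(\rho_{f(A),E}\|\rho_{\mix}\otimes\rho_E),
\end{align*}
where $D(\omega\|\tau):=\Tr\omega(\log\omega-\log\tau)$.
The difference $\rho_{f(A),E}-\rho_{\mix}\otimes\rho_E$ equals $T_f(\rho)$, where
$T_f$ is the linear map on c-q matrices defined by
\begin{align*}
T_f(X):=\sum_a\bigl(|f(a)\rangle\langle f(a)|-\rho_{\mix}\bigr)\otimes X_a .
\end{align*}
Each matrix in parentheses has trace zero and trace norm $2(\sM-1)/\sM$. Therefore
\begin{align}
\Tr T_f(X)=0,\qquad \|T_f(X)\|_1\le\frac{2(\sM-1)}{\sM}\|X\|_1. \label{T}
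\end{align}

\section{Ensembles of hash functions}\label{S3}
A random function $f:\cA\to\cB$ is \emph{universal$_2$} if
$\Pr[f(a)=f(a')]\le1/\sM$ for all $a\ne a'$.
A random surjective linear map $f$ from $\cA=\FF_q^n$ to $\cB=\FF_q^m$ is
\emph{$\varepsilon$-almost dual universal$_2$} \cite{TH} if
\begin{align}
\Pr[y\in(\Ker f)^\perp]\le\varepsilon\sM/|\cA|\qquad\text{for all }y\ne0. \label{dual}
\end{align}
We call $f$ an \emph{$\varepsilon$-ensemble} if it is $\varepsilon$-almost dual
universal$_2$, or if it is universal$_2$ and $\varepsilon=1$.%
\footnote{Linear maps of varying rank that satisfy (\ref{dual}) are also covered,
provided the key is regarded as an element of $\cA/\Ker f$, of size $\sM_f\le\sM$.
The proof of Lemma \ref{L-hash} then gives
$\rE_f\,\sM_f\|T_f(X)\|^2_{\sigma_E}\le\varepsilon\sM\|X\|^2_{\sigma_E}$,
which is the only form in which the lemma is used.}

\begin{lem}\label{L-hash}
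An $\varepsilon$-ensemble satisfies
$\rE_f\|T_f(X)\|_{\sigma_E}^2\le\varepsilon\|X\|_{\sigma_E}^2$
for every c-q matrix $X\ge0$ and every $\sigma_E>0$.
\end{lem}

\begin{IEEEproof}
After replacing $X_a$ by $\sigma_E^{-1/4}X_a\sigma_E^{-1/4}$, we may work with the
Hilbert--Schmidt norm, for which
\begin{align}
\|T_f(X)\|_2^2=\sum_{a,a'}\Bigl(\delta_{f(a),f(a')}-\frac1\sM\Bigr)\Tr X_aX_{a'}. \label{coll}
\end{align}
In the universal$_2$ case, the terms with $a\ne a'$ have non-positive expectation
because $\Tr X_aX_{a'}\ge0$. The remaining terms sum to at most $\|X\|_2^2$.

In the dual case, fix a nontrivial additive character $\chi$ of $\FF_q$ and put
$\hat X_y:=\sum_a\chi(y\cdot a)X_a$. Since
$\delta_{f(a),f(a')}=\sM^{-1}\sum_{y\in(\Ker f)^\perp}\chi(y\cdot(a-a'))$,
the sum (\ref{coll}) equals
$\sM^{-1}\sum_{y\in(\Ker f)^\perp\setminus\{0\}}\|\hat X_y\|_2^2$.
By (\ref{dual}) and Parseval's identity, its expectation is at most
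$\varepsilon|\cA|^{-1}\sum_y\|\hat X_y\|_2^2=\varepsilon\|X\|_2^2$.
\end{IEEEproof}

\section{Security bounds from R\'enyi entropy of order 2}\label{S4}
Smoothing splits $T_f(\rho)$ into a part that is small in the norm (\ref{norm}) and
a part that is small in trace norm. For the $L_1$ criterion, the triangle inequality
separates these parts. The next lemma does the same for the relative entropy.

\begin{lem}\label{L-rel}
Let $\omega$ and $\tau>0$ be states with $\omega\le\sM\tau$, where $\sM>1$.
If $\omega-\tau=Y+Z$ with $Y,Z$ Hermitian and $\Tr Z=0$, then
\begin{align*}
D(\omega\|\tau)\le\|Y\|_\tau^2+\frac{\sM\log\sM}{\sM-1}\|Z\|_1 .
\end{align*}
\end{lem}

\begin{IEEEproof}
Put $N:=\omega-\tau$. For $0\le t<1$, let $\tau_t:=\tau+tN$ and
\begin{align*}
J_t(X):=\int_0^\infty(\tau_t+u)^{-1}X(\tau_t+u)^{-1}du .
\end{align*}
This is the derivative of the matrix logarithm at $\tau_t$.
It preserves order, it maps $\tau_t$ to $I$, and
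$\langle X,X'\rangle_t:=\Tr XJ_t(X')$ is an inner product on Hermitian matrices.
The function $g(t):=D(\tau_t\|\tau)$ is continuous on $[0,1]$, with
$g'(t)=\Tr N(\log\tau_t-\log\tau)$ and $g''(t)=\langle N,N\rangle_t$ for $t<1$.
As $g(0)=g'(0)=0$, Taylor's formula gives
\begin{align}
D(\omega\|\tau)=\int_0^1(1-t)\langle N,N\rangle_t\,dt
\le\int_0^1(1-t)\bigl(\langle Y,Y\rangle_t+2\langle Z,N\rangle_t\bigr)dt, \label{taylor}
\end{align}
where the last bracket exceeds $\langle N,N\rangle_t$ by $\langle Z,Z\rangle_t\ge0$.

For the first term, note that $\tau_t\ge(1-t)\tau$, that inversion reverses order,
and that $\Tr YRYR$ is increasing in $R\ge0$.
Writing $\tau=\sum_j\mu_j|j\rangle\langle j|$ and using
$(x+u)(y+u)\ge(\sqrt{xy}+u)^2$, we get
\begin{align}
\langle Y,Y\rangle_t
\le\sum_{j,k}\int_0^\infty\frac{|\langle j|Y|k\rangle|^2\,du}{((1-t)\mu_j+u)((1-t)\mu_k+u)}
\le\frac{\|Y\|_\tau^2}{1-t}. \label{first}
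\end{align}

For the second term, the conditions $0\le\omega\le\sM\tau$ can be rewritten as
\begin{align*}
-\frac{1}{1-t}\,\tau_t\le N\le\frac{\sM-1}{1+t(\sM-1)}\,\tau_t .
\end{align*}
Applying $J_t$ shows that the spectrum of $J_t(N)$ lies in an interval of length
$\frac{\sM}{(1-t)(1+t(\sM-1))}$.
Since $\Tr Z=0$, we may subtract the midpoint of this interval from $J_t(N)$
without changing $\Tr ZJ_t(N)$. Hence
\begin{align}
2(1-t)\langle Z,N\rangle_t\le\frac{\sM}{1+t(\sM-1)}\|Z\|_1. \label{second}
\end{align}
Insert (\ref{first}) and (\ref{second}) into (\ref{taylor}) and integrate.
\end{IEEEproof}

\begin{lem}\label{L-sec}
Let $f$ be an $\varepsilon$-ensemble, $\rho$ and $\rho'$ c-q sub-states, and
$\sigma_E$ a state. Then
\begin{align}
\rE_f\,d_1'(f(A)|E|\rho)\le2\|\rho-\rho'\|_1+\sqrt{\varepsilon\sM}\,\|\rho'\|_{\sigma_E}. \label{sec-d}
\end{align}
If $\rho$ is a state, then also
\begin{align}
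\rE_f\,I'(f(A)|E|\rho)\le2\|\rho-\rho'\|_1\log\sM+\varepsilon\sM\|\rho'\|_{\rho_E}^2. \label{sec-I}
\end{align}
\end{lem}

\begin{IEEEproof}
Put $Y:=T_f(\rho')$, $Z:=T_f(\rho-\rho')$, and
$\tau:=\rho_{\mix}\otimes\sigma_E=\sum_j\mu_j|j\rangle\langle j|$.
By Lemma \ref{L-hash},
\begin{align}
\rE_f\|Y\|_\tau^2=\sM\,\rE_f\|Y\|_{\sigma_E}^2\le\varepsilon\sM\|\rho'\|_{\sigma_E}^2. \label{EY}
\end{align}
Choose a Hermitian unitary $U$ with $\|Y\|_1=\Tr UY$.
The Cauchy--Schwarz inequality and $\sqrt{\mu_j\mu_k}\le(\mu_j+\mu_k)/2$ give
\begin{align*}
\|Y\|_1^2\le\|Y\|_\tau^2\sum_{j,k}|\langle j|U|k\rangle|^2\sqrt{\mu_j\mu_k}\le\|Y\|_\tau^2 .
\end{align*}
Thus $\|T_f(\rho)\|_1\le\|Z\|_1+\|Y\|_\tau$, and (\ref{sec-d}) follows from
(\ref{T}) and (\ref{EY}).

For (\ref{sec-I}), take $\sigma_E=\rho_E$. Every block of $\omega:=\rho_{f(A),E}$ is
at most $\rho_E$, so $\omega\le\sM\tau$.
Apply Lemma \ref{L-rel}, followed by (\ref{T}) and (\ref{EY}).
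\end{IEEEproof}

The single-shot theorems of \cite{H14} concern the quantities
\begin{align*}
\Delta_{d,2}(\sM,\varepsilon|\rho)&:=\inf_{\sigma_E,\rho'}
\Bigl[2\|\rho-\rho'\|_1+\sqrt{\varepsilon\sM}\,\|\rho'\|_{\sigma_E}\Bigr],\\
\Delta_{I,2}(\sM,\varepsilon|\rho)&:=\inf_{\rho'}
\Bigl[2\eta(\|\rho-\rho'\|_1,\log\tilde\sM)+\varepsilon\sM\|\rho'\|_{\rho_E}^2\Bigr],
\end{align*}
where $\rho'$ ranges over c-q sub-states and $\tilde\sM:=\max\{\sM,\dim E\}$.
Here $\eta(x,L):=xL+\eta_0(x)$ is the function from the Fannes inequality, with
$\eta_0(x)=-x\log x$ for $x\le1/e$ and $\eta_0(x)=1/e$ otherwise.%
\footnote{The displayed definition of $\Delta_{I,2}$ in \cite{H14} has $\eta$ where
the proofs there use $2\eta$. We take the larger version, so our upper bound holds for both.}
We only use that $\eta_0$ is non-negative and non-decreasing.
By Lemma \ref{L-sec}, every $\varepsilon$-ensemble satisfies
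\begin{align}
\rE_f\,d_1'(f(A)|E|\rho)\le\Delta_{d,2}(\sM,\varepsilon|\rho),\qquad
\rE_f\,I'(f(A)|E|\rho)\le\Delta_{I,2}(\sM,\varepsilon|\rho). \label{oper}
\end{align}

\section{Secret key generation: Single-shot case}\label{S5}
\subsection{Truncation of the square root}
The following lemma is the core of the paper. Its proof is independent of
Sections \ref{S3} and \ref{S4}.

\begin{lem}\label{L-trunc}
Let $\rho$ be a c-q sub-state, $\sigma_E>0$ a state, $c>0$, and $s\in(0,1]$.
Put $Q:=\Tr\rho^{1+s}\sigma_E^{-s}$. There is a c-q sub-state $\rho'$ such that
\begin{align*}
\|\rho-\rho'\|_1\le2\sqrt{c^sQ},\qquad
\|\rho'\|_{\sigma_E}^2\le\kappa(\sigma_E)\,c^{s-1}Q .
\end{align*}
\end{lem}

\begin{IEEEproof}
Write $I_A\otimes\sigma_E=\sum_j\mu_j|j\rangle\langle j|$, where each $|j\rangle$ is
the product of some $|a\rangle$ and an eigenvector of $\sigma_E$.
Let $P_j$ be the spectral projection of $\rho$ for the interval $[0,\mu_j/c]$, and define
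\begin{align*}
K:=\sum_j\sqrt\rho\,P_j|j\rangle\langle j|,\qquad \rho':=K^\dagger K .
\end{align*}
All factors are block diagonal in $a$, and
$\|K\|_2^2=\sum_j\langle j|\rho P_j|j\rangle\le\Tr\rho\le1$.
So $\rho'$ is a c-q sub-state.
The inequality $\min\{1,x\}\le x^s$, applied to the eigenvalues of $c\rho/\mu_j$, gives
$\rho(I-P_j)+(c/\mu_j)\rho^2P_j\le(c/\mu_j)^s\rho^{1+s}$.
Taking the $j$th diagonal entry and summing over $j$, we obtain
\begin{align}
\underbrace{\sum_j\langle j|\rho(I-P_j)|j\rangle}_{=:\alpha}
+c\underbrace{\sum_j\frac{\langle j|\rho^2P_j|j\rangle}{\mu_j}}_{=:\beta}
\le c^sQ. \label{ab}
\end{align}

We have $\|\sqrt\rho-K\|_2^2=\alpha$ and
$\rho-\rho'=\sqrt\rho\,(\sqrt\rho-K)+(\sqrt\rho-K)^\dagger K$.
The Cauchy--Schwarz inequality $\|XX'\|_1\le\|X\|_2\|X'\|_2$ therefore gives
$\|\rho-\rho'\|_1\le2\sqrt\alpha$.

The projections $P_j$ are nested and commute with $\rho$. So, whenever $\mu_j\le\mu_k$,
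\begin{align*}
\langle j|\rho'|k\rangle=\langle j|P_j\rho P_k|k\rangle=\langle j|\rho P_j|k\rangle .
\end{align*}
The summand in (\ref{norm}) is symmetric in $j$ and $k$. We may thus keep only the
pairs with $\mu_j\le\mu_k$, at the cost of a factor 2, or at no cost if all $\mu_j$
are equal. This yields
\begin{align*}
\|\rho'\|_{\sigma_E}^2
\le\kappa(\sigma_E)\sum_{j,k:\,\mu_j\le\mu_k}\frac{|\langle j|\rho P_j|k\rangle|^2}{\sqrt{\mu_j\mu_k}}
\le\kappa(\sigma_E)\sum_{j,k}\frac{|\langle j|\rho P_j|k\rangle|^2}{\mu_j}
=\kappa(\sigma_E)\,\beta .
\end{align*}
Both claims now follow from (\ref{ab}).
\end{IEEEproof}

\subsection{$L_1$ distinguishability criterion}
\begin{thm}\label{T1}
For every c-q sub-state $\rho$, state $\sigma_E$, $\varepsilon>0$, and $s\in(0,1]$,
\begin{align}
\Delta_{d,2}(\sM,\varepsilon|\rho)\le
\bigl(4+\sqrt{\varepsilon\kappa(\sigma_E)}\bigr)\sM^{s/2}e^{-\frac s2H_{1+s}(A|E|\rho\|\sigma_E)}. \label{main1}
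\end{align}
If $\rho$ is a state, then with $S=\Tr_A\rho^{1+s}$,
\begin{align}
\Delta_{d,2}(\sM,\varepsilon|\rho)\le
\bigl(4+\sqrt{\varepsilon\kappa(S)}\bigr)\sM^{s/2}e^{-\frac s2H^{\rG}_{1+s}(A|E|\rho)}. \label{main2}
\end{align}
\end{thm}

\begin{IEEEproof}
For (\ref{main1}), insert the sub-state of Lemma \ref{L-trunc} with $c=\sM$ into
the definition of $\Delta_{d,2}$.
For (\ref{main2}), take $\sigma_E=\sigma_{E,s}$ and use (\ref{opt}).
\end{IEEEproof}

The four inequalities of \cite[Theorem 24]{H14} are the following consequences.

\begin{cor}\label{C1}
The factor $4+\sqrt{\varepsilon\kappa(\sigma_E)}$ in (\ref{main1}) can be replaced by
$4+\sqrt{\varepsilon v(\sigma_E)}$, or by $(4+\sqrt{\varepsilon l})e^{s/2}$ for any
positive integer $l\ge\lambda(\sigma_E)$.
The same holds for (\ref{main2}), with $S$ in place of $\sigma_E$.
\end{cor}

\begin{IEEEproof}
Since $\kappa=\min\{2,v\}$, only $l=1$ needs an argument.
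In that case the completely mixed state $\pi_E$ satisfies $\sigma_E\le e\,\pi_E$,
so $\pi_E^{-s}\le e^s\sigma_E^{-s}$. Apply (\ref{main1}) to $\pi_E$, for which $\kappa=1$.
For (\ref{main2}), note that $v(\sigma_{E,s})=v(S)$ and
$\lambda(\sigma_{E,s})\le\lambda(S)$.
\end{IEEEproof}

\begin{rem}\label{R1}
The statement in \cite{H14} takes $l=\lceil\lambda\rceil$, and its proof requires
$l$ to be positive. For $\lambda=0$ one must read $l=1$.
Indeed, let $E$ be trivial and $A$ uniform. Then $\Delta_{d,2}\ge2$ whenever
$\varepsilon\sM\ge4|\cA|$, while the bound with $l=0$ tends to zero as $|\cA|\to\infty$.
\end{rem}

\subsection{Modified mutual information}
\begin{thm}\label{T2}
Let $\rho$ be a c-q state, $\varepsilon>0$, and $s\in(0,1]$. Put
$x:=\sM^{\frac s{2-s}}e^{-\frac s{2-s}H_{1+s}(A|E|\rho)}$. Then
\begin{align}
\Delta_{I,2}(\sM,\varepsilon|\rho)\le
2\eta\bigl(2x,\ \varepsilon\kappa(\rho_E)/4+\log\tilde\sM\bigr). \label{main3}
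\end{align}
Moreover, every $\varepsilon$-ensemble satisfies
\begin{align}
\rE_f\,I'(f(A)|E|\rho)\le\bigl(4\log\sM+\varepsilon\kappa(\rho_E)\bigr)x. \label{main4}
\end{align}
\end{thm}

\begin{IEEEproof}
Apply Lemma \ref{L-trunc} with $\sigma_E=\rho_E$ and $c=\sM x$.
Since $\sM^sQ=x^{2-s}$, we have $c^sQ=x^2$. Hence
$\|\rho-\rho'\|_1\le2x$ and $\sM\|\rho'\|_{\rho_E}^2\le\kappa(\rho_E)x$.
Insert these bounds into the definition of $\Delta_{I,2}$ and into (\ref{sec-I}).
\end{IEEEproof}

Replacing $\kappa$ by $v$ in (\ref{main3}) gives the final bound of
\cite[Theorem 25]{H14}. That theorem also displays an intermediate expression in
terms of the pinched state, which does not arise in our proof and which we do not derive.

\begin{rem}\label{R2}
To pass from a smoothed state to $I'$, the argument in \cite{H14} needs
$\rho'_E\le\rho_E$. It asserts this for $\rho'=P\rho P$, where $P$ projects onto the
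subspace on which the pinched state is at most $\rho_E/c$. The assertion can fail.
For $\cA=\{0,1\}$, $c=5/3$, and
\begin{align*}
\rho_0=\frac1{10}\begin{pmatrix}3&1\\1&3\end{pmatrix},\quad
\rho_1=\frac1{10}\begin{pmatrix}3&-1\\-1&1\end{pmatrix},
\quad\text{one finds}\quad
\rho_E-\rho'_E=\frac1{10}\begin{pmatrix}0&1\\1&3\end{pmatrix}\not\ge0 .
\end{align*}
Lemma \ref{L-sec} places no condition on the marginals of $\rho'$, so it also closes this gap.
\end{rem}

\section{Secret key generation: Asymptotic case}\label{S6}
\begin{thm}\label{T3}
Let $\rho$ be a c-q state, $R>0$, and $P$ a polynomial.
For each $n$, let $f_n$ be a random function on $\cA^n$ with output size at most
$e^{nR}$ that is universal$_2$ or $P(n)$-almost dual universal$_2$. Then
\begin{align*}
\liminf_{n\to\infty}\frac{-1}{n}\log\rE_{f_n}d_1'(f_n(A^n)|E^n|\rho^{\otimes n})
&\ge\sup_{0<s\le1}\frac s2\bigl(H^{\rG}_{1+s}(A|E|\rho)-R\bigr),\\
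\liminf_{n\to\infty}\frac{-1}{n}\log\rE_{f_n}I'(f_n(A^n)|E^n|\rho^{\otimes n})
&\ge\sup_{0<s\le1}\frac s{2-s}\bigl(H_{1+s}(A|E|\rho)-R\bigr).
\end{align*}
\end{thm}

\begin{IEEEproof}
Fix $s$, and let $\varepsilon_n$ be $1$ or $P(n)$ according to the type of $f_n$.
By (\ref{oper}), (\ref{main2}), (\ref{main4}), and additivity, the two expectations are at most
\begin{align*}
(4+\sqrt{2\varepsilon_n})\,e^{-\frac{ns}2(H^{\rG}_{1+s}(A|E|\rho)-R)}
\quad\text{and}\quad
(4nR+2\varepsilon_n)\,e^{-\frac{ns}{2-s}(H_{1+s}(A|E|\rho)-R)},
\end{align*}
respectively. Both prefactors grow at most polynomially.
\end{IEEEproof}

The two suprema are the exponents $e_{\rG,\mathrm q}(\rho|R)$ and
$e_{\mathrm H,\mathrm q}(\rho|R)$ of \cite{H14}.

\begin{rem}\label{R3}
As in \cite[Theorem 27]{H14}, fixed linear maps can attain the same exponents.
Let $\cA=\FF_q$, and let $f_n$ be the quotient map by a code $C_n\subset\FF_q^n$ with
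$|C_n^\perp|\le e^{nR}$. Suppose that $C_n^\perp$ contains at most a fraction
$P(n)|C_n^\perp|/q^n$ of each type class other than $\{0\}$.
Composing $f_n$ with a uniformly random permutation of the coordinates then gives
(\ref{dual}) with $\varepsilon=P(n)$. It changes neither criterion, because
$\rho^{\otimes n}$ is permutation invariant. So Theorem \ref{T3} applies to $f_n$ itself.
The type condition is printed in \cite{H14} for $C_n$, but dual universality requires
it for $C_n^\perp$.
\end{rem}

\section{Conclusion}
Truncating the columns of $\sqrt\rho$ reduces the smoothing step in Hayashi's
theorems to the scalar inequality that is used in the classical case.
Non-commutativity then costs a square root in the trace distance, as it does in
\cite{H14}, and a factor of at most 2 in the collision term.
Together with the collision estimate and Lemma \ref{L-rel}, this gives both security
bounds for both classes of hash functions.
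Because of the square root, the argument does not in general reach the larger
exponents of \cite{Dupuis,H-precise}.

\end{document}
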